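\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[margin=1.25in]{geometry}
\numberwithin{equation}{section}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\begin{document}

\title{\Large How Wrong Can the Conventional 2SLS Standard Error Be\\ When the Instruments Are Valid?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The conventional standard error of two-stage least squares (2SLS) is inconsistent if the instruments identify different local average treatment effects (Lee, 2018). I show that instrument validity limits the error. With a binary treatment, a saturated first stage and no covariates, the ratio of the true to the conventional variance has a floor and a ceiling that do not depend on the outcome. The floor follows from independence and exclusion. It is the root of a cubic equation determined by the shares of always-takers and never-takers, it is sharp, and it is close to one when both groups are large relative to the compliers. The ceiling follows from monotonicity. Its leading term, which cannot be improved, is the reciprocal of an effective complier share. Interacting the instrument with covariates preserves a ceiling of the same order but destroys the floor. For a binary instrument interacted with covariates, I find the exact range of the ratio.
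\end{abstract}

\section{Introduction}

Imbens and Angrist (1994) and Angrist and Imbens (1995) gave two-stage least squares (2SLS) a causal meaning under heterogeneous treatment effects. Each change in the instrument moves its own group of compliers into treatment, each group has its own local average treatment effect (LATE), and the 2SLS estimand averages these LATEs. Lee (2018) pointed out a consequence for inference. If the LATEs differ, no parameter value satisfies all the moment conditions. The usual heteroskedasticity-robust variance estimator then converges to a number $\Sigma_C$ that generally differs from the asymptotic variance $\Sigma_{MR}$ of the estimator. Using the theory of Hall and Inoue (2003), Lee derived $\Sigma_{MR}$ and a multiple-LATEs-robust (MR) estimator of it.

This leaves open what values the ratio of the true to the conventional standard error,
\begin{equation}
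r=\sqrt{\Sigma_{MR}/\Sigma_C},
\end{equation}
can take. The question matters to a reader of any study that reports only conventional standard errors. Lee's three replications also suggest an asymmetry. The robust standard error exceeds the conventional one by more than a third in several comparisons, and falls below it only once, by less than two percent.

The formula for $\Sigma_{MR}$ is the same whether the moment conditions fail because effects are heterogeneous or because instruments are invalid. Its possible values are not the same. A valid instrument can shift the mean residual only through people whose treatment it changes, and the residuals of those people already enter $\Sigma_C$. I use this observation to obtain three results for a binary treatment and a saturated specification. They hold for every outcome with a finite variance.

First, without covariates, independence and exclusion give a sharp floor for $r$. Second, monotonicity gives the ceiling $r\le 1+k^{-1/2}$, where $k$ is an effective complier share computed from the first stage, and the value $k^{-1/2}$ can be approached for every $k$. As an example, let the instrument give treatment probabilities $.45$, $.50$ and $.55$, with the outer two equally likely. The floor and a refinement of the ceiling give $.936\le r\le 3.61$. Third, the floor does not survive the common practice of interacting an instrument with site or cohort dummies. If a fair coin moves the treatment probability from $.45$ to $.55$ in each of several sites, the exact range of $r$ is from about $.52$ to $3.66$.

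Two papers are closest to this one. Evdokimov and Koles\'ar (2018) extend the variance formulas to many instruments and covariates, and observe that heterogeneity generally raises the asymptotic variance. Kang (2026) shows, in a homoskedastic approximation, that the robust standard error exceeds the conventional one by an amount governed by the J statistic divided by the concentration parameter. He also considers worst-case variances over the degree of misspecification and the identification strength. The bounds here need neither homoskedasticity nor a measure of misspecification, because the LATE assumptions supply the restriction. To my knowledge, no such outcome-free bound was available on either side. That these assumptions restrict the distribution of the data is known from Balke and Pearl (1997), Heckman and Vytlacil (2005), and Kitagawa (2015). Worst-case failures of conventional inference caused by weak instruments are a separate matter; see Angrist and Koles\'ar (2024) and, under heterogeneity, Vestre (2026) and Ding and Yap (2026). Below, $r$ is a feature of a fixed population, in which the first-stage F statistic diverges with the sample size.

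Section \ref{bounds} gives the floor and the ceiling. Section \ref{inter} treats interacted instruments, Section \ref{num} evaluates the bounds, and Section \ref{concl} lists what remains open. All proofs are in the appendix.

\section{Bounds on the Variance Ratio}
\label{bounds}

Let $Z$ be an instrument and $W$ a covariate, both possibly vectors and both with finite support. I call a value of $W$ a stratum. Potential treatments are $D(z)\in\{0,1\}$ and potential outcomes are $Y_0,Y_1$, with finite second moments. The observed treatment is $D=D(Z)$, and sampling is iid.

\begin{assumption}[Independence and exclusion]
\label{a1}
$Y=DY_1+(1-D)Y_0$, and $(Y_0,Y_1,(D(z))_z)$ is independent of $Z$ given $W$.
\end{assumption}

\begin{assumption}[Monotonicity]
\label{a2}
In each stratum and for each pair $z,z'$, either $D(z)\ge D(z')$ almost surely or $D(z)\le D(z')$ almost surely.
\end{assumption}

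Consider 2SLS of $Y$ on $D$ and the stratum dummies, using a dummy for each value of $(Z,W)$ as instruments. Without covariates, that is, with constant $W$, this is 2SLS with mutually exclusive binary instruments. Let $\rho_0$ be the population coefficient on $D$ and $e=Y-\alpha_0(W)-\rho_0D$ the population residual. Write
\[
P=E[D|Z,W],\qquad x=P-E[P|W],\qquad \sigma^2=E[x^2],\qquad m=E[e|Z,W].
\]
The moment conditions hold if and only if $m=0$. The first-order conditions give only
\begin{equation}
\label{foc}
E[m|W]=0,\qquad E[xm]=0.
\end{equation}
For the coefficient on $D$, Lee's formulas reduce to $\Sigma_C=\Omega_C/\sigma^4$ and $\Sigma_{MR}=\Omega/\sigma^4$, where
\begin{equation}
\label{omega}
\Omega_C=E[x^2e^2],\qquad \Omega=E\big[\{xe+(D-P)m\}^2\big].
\end{equation}
Appendix \ref{appvar} gives the reduction. I assume $\Omega_C>0$ throughout, so that $\sigma>0$ and $r^2=\Omega/\Omega_C$.

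I begin with the floor. Suppose there are no covariates. Let $a$ be the share of always-takers, who have $D(z)=1$ for all $z$, and $n$ the share of never-takers, who have $D(z)=0$ for all $z$. The remaining share $s=1-a-n$ responds to the instrument. Define
\begin{equation}
\label{kappa}
\kappa=\frac{s}{(1-a)(1-n)}=\frac{s}{s+an}\in(0,1].
\end{equation}
Under monotonicity, $a=\min P$ and $n=1-\max P$, so $\kappa$ can be read off the first stage.

\begin{proposition}
\label{floor}
Suppose Assumption \ref{a1} holds and there are no covariates. Let $\gamma$ be the unique solution in $(0,1]$ of
\begin{equation}
\label{cubic}
4\gamma(1+\gamma)^2=\kappa(1+3\gamma)^2 .
\end{equation}
\begin{enumerate}[label=(\alph*)]
\item $r^2\ge 1-\gamma$.
\item For each $\kappa\in(0,1]$, the infimum of $r^2$ over populations with this value of $\kappa$ equals $1-\gamma$. This remains true if $Z$ takes three values and Assumption \ref{a2} is imposed.
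\item For fixed $a\in(0,1)$, the infimum of $r^2$ over populations with shares $(a,s)$ is $1-s/\{4a(1-a)\}+O(s^2)$ as $s\to0$.
\end{enumerate}
\end{proposition}

Equation \eqref{cubic} implies $\kappa/4\le\gamma\le\kappa$. To see why a floor exists, note from \eqref{omega} that $r<1$ requires a negative correlation between $xe$ and $(D-P)m$. Endogeneity might seem to supply it. But always-takers and never-takers have the same $(D,e)$ at every value of the instrument, and $xm$ averages to zero over those values. Their selection bias therefore cancels, and a sizable correlation must come from the share $s$ who respond.

For the ceiling, covariates are allowed. Within a stratum in which $P$ is not constant, let $x_+=\max(x,0)$ and $x_-=\max(-x,0)$, and define
\begin{equation}
\label{k}
\bar x_\pm=\frac{E[x_\pm^2]}{E[x_\pm]},\qquad k=\frac{4}{1/\bar x_++1/\bar x_-}.
\end{equation}
I call $k$ the effective complier share. It satisfies $2E|x|\le k\le\max P-\min P$. It equals the complier share for a binary instrument assigned by a fair coin, and also when $P$ has a symmetric three-point distribution. With several strata, $k$ denotes the smallest of the values \eqref{k}.

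Under monotonicity, let $p_{w0}<p_{w1}<\cdots$ be the distinct values of $P$ in stratum $w$, and let $\rho_{wj}$ be the LATE of those who enter treatment when $P$ rises from $p_{w,j-1}$ to $p_{wj}$. The 2SLS estimand is the average of the $\rho_{wj}$ with weights
\[
\xi_{wj}=\Pr(W=w)\,(p_{wj}-p_{w,j-1})\,E[x1\{P\ge p_{wj}\}|W=w]/\sigma^2
\]
(Angrist and Imbens, 1995). Let $\tau^2=\sum_{w,j}\xi_{wj}(\rho_{wj}-\rho_0)^2$ be the variance of the LATEs under these weights.

\begin{proposition}
\label{ceiling}
Suppose Assumptions \ref{a1} and \ref{a2} hold.
\begin{enumerate}[label=(\alph*)]
\item With $\sigma_e^2=E[x^2e^2]/E[x^2]$,
\begin{equation}
\label{chain}
|r-1|\le\frac{\tau}{2\sigma_e}\le\frac1{\sqrt k}.
\end{equation}
\item If there are no covariates and $\mu=E[D]$, then also
\[
r^2\le\frac1k+1+4\max(\mu,1-\mu)\sqrt{\frac sk}.
\]
\item For each $k\in(0,1]$ there is a sequence of populations without covariates, with this $k$, a three-valued instrument, $s=k$ and $\mu=1/2$, along which $r^2\to1/k$.
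\end{enumerate}
\end{proposition}

The first inequality in \eqref{chain} says that a large error requires LATEs that are widely dispersed relative to the residual. The second says that this relative dispersion is limited, because dispersed LATEs create residual variance. By (a) and (c), the supremum of $r$ given $k$ lies between $k^{-1/2}$ and $k^{-1/2}+1$. Among populations without covariates that have $s=k$ and $\mu=1/2$, the supremum of $r^2$ lies between $1/k$ and $1/k+3$.

The next proposition shows that the bounds come from the assumptions and are not algebraic properties of \eqref{omega}.

\begin{proposition}
\label{need}
Fix $k\in(0,1)$ and consider populations without covariates in which $P$ is symmetrically distributed on $\{(1-k)/2,\,1/2,\,(1+k)/2\}$.
\begin{enumerate}[label=(\alph*)]
\item If $Z$ is randomly assigned and monotonicity holds, but $Z$ may affect $Y$ directly, then $r$ can be arbitrarily close to $k$.
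\item If Assumption \ref{a1} holds, but a fixed positive share of individuals, however small, may violate monotonicity, then $r$ is unbounded.
\end{enumerate}
\end{proposition}

For small $k$, the value in (a) is near zero, while the floor of Proposition \ref{floor} for the same first stage is near one.

\begin{remark}[Known propensity score]
$\Sigma_C$ is the asymptotic variance of the infeasible just-identified estimator that uses the true $P$ as its instrument. That estimator also converges to $\rho_0$. Propositions \ref{floor} and \ref{ceiling} therefore bound the efficiency gained or lost by estimating the first stage. Without covariates and with $\kappa$ small, little can be gained, and a factor of order $1/k$ can be lost.
\end{remark}

\begin{remark}[Refuting validity]
Under monotonicity, $r$, $\kappa$ and $k$ are functions of the distribution of the observed data. A population ratio outside the applicable bounds cannot be explained by heterogeneous effects, and refutes Assumptions \ref{a1} and \ref{a2} jointly. A rejection by the J test has no such implication.
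\end{remark}

\section{Instruments Interacted with Covariates}
\label{inter}

If the 2SLS estimand is the same in every stratum, then $E[xm|W]=0$, and Proposition \ref{floor} applies stratum by stratum. Otherwise $xm$ averages to zero only across strata. The selection bias of always-takers and never-takers may also vary across strata, and then it no longer cancels. For a binary instrument the consequences can be found exactly.

Let $Z\in\{0,1\}$ and $D(1)\ge D(0)$. In a given stratum, let $\pi=\Pr(Z=1)\in(0,1)$, let $a$ be the share of always-takers, and let $s\in(0,1)$ be the share of compliers. With $L=\pi(1-\pi)$ and $q=a+(1-\pi)s$, put
\[
S=Ls+(1-2\pi)^2s^2,\qquad T=S+3Ls(1-s),\qquad V=q(1-q)-Ls.
\]

\begin{proposition}
\label{binary}
Suppose Assumption \ref{a1} holds in this setting. In each stratum $w$, the equation
\begin{equation}
\label{quad}
S\lambda^2-(S+T+V)\lambda+T=0
\end{equation}
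has roots $0<\lambda_-(w)<1<\lambda_+(w)$, and
\[
\min_w\lambda_-(w)\le r^2\le\max_w\lambda_+(w).
\]
If there are at least two strata and all have the same $(\pi,a,s)$, every value in $[\lambda_-,\lambda_+]$ equals $r^2$ for some distribution of potential outcomes.
\end{proposition}

For $\pi=1/2$ and a treated share $\mu$, equation \eqref{quad} becomes
\[
\lambda^2-\Big(4-3s+\frac{4\mu(1-\mu)}{s}\Big)\lambda+4-3s=0.
\]
As $s\to0$ with $\mu$ fixed, $\lambda_-\sim s/\{\mu(1-\mu)\}$ and $\lambda_+\sim4\mu(1-\mu)/s$. Compare this with Proposition \ref{floor}(c). As compliers become rare, the smallest possible $r$ tends to one if over-identification comes from a multi-valued instrument, and to zero if it comes from interactions. In the second case the robust standard error can be a small fraction of the conventional one, even though the instrument is valid.

\section{Numerical Values}
\label{num}

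Table \ref{tab} evaluates the bounds when half of the population is treated and the treatment probability ranges from $(1-s)/2$ to $(1+s)/2$. In the first design $P$ has a symmetric three-point distribution and there are no covariates. In the second a fair coin is interacted with stratum dummies. Both designs have $k=s$.

\begin{table}[ht]
\centering
\small
\begin{tabular}{cccccc}
\toprule
&\multicolumn{3}{c}{Three-valued instrument}&\multicolumn{2}{c}{Interacted binary instrument}\\
\cmidrule(lr){2-4}\cmidrule(lr){5-6}
$s$&Floor&Approachable&Ceiling&Minimum&Maximum\\
&Prop. \ref{floor}(a)&Prop. \ref{ceiling}(c)&Prop. \ref{ceiling}(b)&Prop. \ref{binary}&Prop. \ref{binary}\\
\midrule
.02&.99&7.07&7.28&.27&7.34\\
.05&.97&4.47&4.80&.40&4.87\\
.10&.94&3.16&3.61&.52&3.66\\
.20&.84&2.24&2.83&.65&2.82\\
\bottomrule
\end{tabular}
\caption{The ratio $r$ of the true to the conventional standard error, rounded to two decimals.}
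\label{tab}
\end{table}

A conventional 95\% interval for $\rho_0$ has limiting coverage $\Pr(|N(0,1)|\le1.96/r)$. In the first design with $s=.10$, coverage is never above 96.4\% and can be below 47\%. These are worst cases over outcomes. The first inequality in \eqref{chain} gives much more when one is willing to bound the heterogeneity. For example, $\tau\le\sigma_e/5$ implies $.9\le r\le1.1$ for any first stage.

\section{Conclusion}
\label{concl}

The assumptions that make the 2SLS estimand an average of LATEs also limit the error in its conventional standard error. Independence and exclusion limit overstatement, provided the estimand does not vary across covariate strata. Monotonicity limits understatement, although the limit is high when compliers are few. This supports Lee's advice to report the robust standard error, and it gives a bound for studies in which only the first stage and the conventional standard error are available.

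The floor is exact given $\kappa$, and so is the range for an interacted binary instrument with a common first stage. For a general instrument I have located the supremum of $r$ only to within the gaps stated after Proposition \ref{ceiling}. Multi-valued treatments and unsaturated specifications, including those replicated by Lee, are not covered.

\appendix
\section*{Appendix}

\section{Proofs of Propositions}

In all examples, $U$ is uniform on $(0,1)$ and independent of $Z$, and $D=1\{U\le P\}$ unless stated otherwise.

\subsection*{Proposition \ref{floor}}
\begin{proof}
The function $4\gamma(1+\gamma)^2/(1+3\gamma)^2$ runs from $0$ to $1$ on $[0,1]$. Its logarithmic derivative is $(1+3\gamma^2)/\{\gamma(1+\gamma)(1+3\gamma)\}>0$, so $\gamma$ is well defined. By \eqref{kappa} and \eqref{cubic},
\begin{equation}
\label{g}
g:=\frac{an}{s}=\frac1\kappa-1=\frac{(1-\gamma)(1+3\gamma+4\gamma^2)}{4\gamma(1+\gamma)^2}.
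\end{equation}
Let $\mu=E[D]$, $e_d=Y_d-\alpha_0-\rho_0d$ and $e(z)=e_{D(z)}$. Put $\pi_z=\Pr(Z=z)$, $p_z=E[D(z)]$, $x_z=p_z-\mu$, $v_z=p_z(1-p_z)$, $m_z=E[e(z)]$, and
\[
c_z=Cov(D(z),e(z))=E[D(z)e_1]-p_zm_z.
\]
By \eqref{omega} and Assumption \ref{a1},
\begin{equation}
\label{diff}
\Omega_C=\sum_z\pi_zx_z^2E[e(z)^2],\qquad \Omega-\Omega_C=\sum_z\pi_z(2x_zm_zc_z+v_zm_z^2).
\end{equation}

\emph{Step 1: reduction to two instrument values.} For $x_z\ne0$ let $\nu_z=\pi_zx_z^2$, $t_z=m_z/x_z$, and
\[
\Phi_z=\gamma E[e(z)^2]+2t_zc_z+v_zt_z^2.
\]
Values with $x_z=0$ add nothing to $\Omega_C$ and a nonnegative amount to $\Omega$. So (a) follows from $\sum\nu_z\Phi_z\ge0$. By \eqref{foc}, $\sum\nu_zt_z=0$. I use the classical reduction of a moment constraint to two-point distributions (cf. Hoeffding, 1955). It suffices to prove
\begin{equation}
\label{pair}
\Phi_z/t_z+\Phi_{z'}/|t_{z'}|\ge0\quad\text{whenever } t_z>0>t_{z'}.
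\end{equation}
Indeed, multiplying by $\nu_zt_z\nu_{z'}|t_{z'}|$ and summing over such pairs gives
\[
\Big(\sum_{t_z>0}\nu_zt_z\Big)\sum_{t_z\ne0}\nu_z\Phi_z\ge0.
\]
The first factor is positive unless all $t_z$ vanish, and $\Phi_z\ge0$ when $t_z=0$.

Label the pair $1,2$. Multiplying $(e_0,e_1)$ by a positive constant does not affect \eqref{pair}, so take $t_1=1-l$ and $t_2=-l$ with $l\in(0,1)$. Then \eqref{pair} reads $l\Phi_1+(1-l)\Phi_2\ge0$. Put
\[
L=l(1-l),\qquad \delta=p_2-p_1,\qquad q=(1-l)p_1+lp_2.
\]
Every $p_z$ lies in $[a,a+s]$. Hence $q=a+su$ and $\mu=a+s\theta$ for some $u,\theta\in[0,1]$. Let $\eta=\theta-u$. From $m_1=(1-l)(p_1-\mu)$ and $m_2=-l(p_2-\mu)$,
\begin{equation}
\label{ids}
m_2-m_1=s\eta,\qquad lm_1+(1-l)m_2=-L\delta,\qquad p_2m_2-p_1m_1=qs\eta-L\delta^2 .
\end{equation}
Also $(1-l)v_1+lv_2=q(1-q)-L\delta^2$.

\emph{Step 2: reflecting the residuals about their mean.} For $d=0,1$ define $\tilde e_d=e_d+2L\delta$ and
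\begin{align*}
F_d&=E[\{D(2)-D(1)\}\tilde e_d],\\
M_d&=lE[\tilde e_d^21\{D(1)=d\}]+(1-l)E[\tilde e_d^21\{D(2)=d\}].
\end{align*}
Subtracting twice its mean from a random variable preserves its second moment. By the second identity in \eqref{ids}, therefore,
\[
M_0+M_1=lE[e(1)^2]+(1-l)E[e(2)^2].
\]
The first identity gives $F_1-F_0=s\eta$, and the third gives
\[
c_1-c_2=-(F_1-2L\delta^2)+p_2m_2-p_1m_1=-F_1+qs\eta+L\delta^2.
\]
It follows that
\begin{align}
\frac{l\Phi_1+(1-l)\Phi_2}{L}&=\frac{\gamma(M_0+M_1)}L+2(c_1-c_2)+(1-l)v_1+lv_2\nonumber\\
&=\frac{\gamma(M_0+M_1)}L-2F_1+2qs\eta+q(1-q)+L\delta^2.\label{main}
\end{align}

\emph{Step 3: only responders contribute to $F_d$.} Let $s_+=\Pr(D(2)>D(1))$ and $s_-=\Pr(D(2)<D(1))$. By the Cauchy--Schwarz inequality,
\[
F_1^2\le\Big(\frac{s_+}{1-l}+\frac{s_-}l\Big)M_1,\qquad F_0^2\le\Big(\frac{s_+}l+\frac{s_-}{1-l}\Big)M_0.
\]
Moreover,
\begin{align*}
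ls_++(1-l)s_-&=q-\Pr(D(1)=D(2)=1)\le q-a=su,\\
(1-l)s_++ls_-&=1-q-\Pr(D(1)=D(2)=0)\le1-q-n=s(1-u).
\end{align*}
Thus $LF_1^2\le suM_1$ and $LF_0^2\le s(1-u)M_0$. For any real $\phi_0,\phi_1$ this implies
\[
(M_0+M_1)/L\ge2\phi_1F_1+2\phi_0F_0-su\phi_1^2-s(1-u)\phi_0^2.
\]
Choose $\phi_1=\eta+(1-u)/\gamma$ and $\phi_0=u/\gamma-\eta$. Using $F_0=F_1-s\eta$, we get
\[
\gamma(M_0+M_1)/L\ge2F_1+s(\Psi-2u\eta),\qquad \Psi:=\gamma\eta^2-u(1-u)/\gamma.
\]
Insert this in \eqref{main}, drop $L\delta^2$, and divide by $s$. Since $a+n+s=1$, $q-u=a(1-u)-nu$, and $q(1-q)/s=g+a(1-u)+nu+su(1-u)$, the result is
\begin{equation}
\label{simplex}
\frac{l\Phi_1+(1-l)\Phi_2}{Ls}\ge g+a\Psi_a+n\Psi_n+s\Psi_s,
\end{equation}
where
\[
\Psi_a=\Psi+(1-u)(1+2\eta),\qquad\Psi_n=\Psi+u(1-2\eta),\qquad\Psi_s=\Psi+u(1-u).
\]

\emph{Step 4: each of these three terms is at least $-g$.} Let $y=(1+\gamma)u-\gamma\theta$. Expanding shows that $\gamma\Psi_n=y^2-(1-\gamma)u$. Since $\theta\le1$, we have $u\le(y+\gamma)/(1+\gamma)$, so by \eqref{g}
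\[
\gamma\Psi_n\ge y^2-\frac{1-\gamma}{1+\gamma}(y+\gamma)\ge-\frac{(1-\gamma)^2}{4(1+\gamma)^2}-\frac{\gamma(1-\gamma)}{1+\gamma}=-\gamma g.
\]
Replacing $(u,\theta)$ by $(1-u,1-\theta)$ turns $\Psi_n$ into $\Psi_a$, so $\Psi_a\ge-g$. Finally, $\gamma\Psi_s\ge-(1-\gamma)/4\ge-\gamma g$, because $1+3\gamma+4\gamma^2\ge(1+\gamma)^2$. The right side of \eqref{simplex} is therefore nonnegative, which proves (a).

\emph{Step 5: a family of examples.} Fix $a\ge0$ and $s\in(0,1)$ with $b=a+s\le1$. Fix also $l\in(0,1)$ and a real $C$, and put $L=l(1-l)$ and $B=-sC/(1-s)$. For small $\epsilon>0$, let $P$ take the values $a$, $b-2\epsilon$ and $b$. The first has probability $l\epsilon^2/\{(1-l)s^2\}$, and the other two share the rest equally. Let
\[
(Y_0,Y_1)=\begin{cases}(C-1+l,\ C)&\text{if }a<U\le b-2\epsilon,\\ (0,\ -l)&\text{if }b-2\epsilon<U\le b,\\ (B,\ B)&\text{otherwise.}\end{cases}
\]
Both assumptions hold, and the shares $(a,s)$ do not depend on $\epsilon$.

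As $\epsilon\to0$ we have $\mu=b-\epsilon+O(\epsilon^2)$, so the weights $\nu_z/\sigma^2$ tend to $(l,\frac{1-l}2,\frac{1-l}2)$. The three conditional means $y_z=E[Y|Z=z]$ satisfy
\[
y_3=O(\epsilon),\qquad y_3-y_2=-2\epsilon l,\qquad y_2-y_1=(s-2\epsilon)(1-l),
\]
and $E[Y]=(y_2+y_3)/2+O(\epsilon^2)$. Hence $(y_z-E[Y])/x_z\to(1-l,-l,-l)$. The estimand $\rho_0$ is the average of these ratios with weights $\nu_z/\sigma^2$. So $\rho_0\to0$, $\alpha_0\to0$, and $t_z\to(1-l,-l,-l)$. Also $c_1\to aB+as(1-l)$ and $c_2,c_3\to aB+sC$. Substituting in \eqref{diff} and dividing numerator and denominator by $s\sigma^2$ gives
\begin{equation}
\label{limit}
r^2-1\to\frac{L\big[-2C+2a(1-l)+\{(1-l)a(1-a)+lb(1-b)\}/s\big]}{sC^2/(1-s)+(C-L)^2+L(1-l)^2}.
\end{equation}

For (b), take $a=b(1-\kappa)/(1-\kappa b)$, which keeps \eqref{kappa} equal to $\kappa$, and let $b\to0$. Then $b/s\to1/\kappa$ and $a/s\to1/\kappa-1$. With $j=1-l$, the right side of \eqref{limit} tends to
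\[
\frac{L(1/\kappa-j-2C)}{(C-L)^2+Lj^2}.
\]
Choose $j=(1+3\gamma)/\{2(1+\gamma)^2\}\in(0,1)$ and $C=L(1+1/\gamma)$. The numerator plus $\gamma$ times the denominator is then
\[
L\Big\{\frac1\kappa-\frac{1+3\gamma}\gamma j+\frac{(1+\gamma)^2}\gamma j^2\Big\}=L\Big\{\frac1\kappa-\frac{(1+3\gamma)^2}{4\gamma(1+\gamma)^2}\Big\}=0.
\]
The limit is thus $-\gamma$, which proves (b).

For (c), take $l=1/2$ and $C=a(1-a)/s$. The right side of \eqref{limit} is $-s/\{4a(1-a)\}+O(s^2)$. The bound in (a) matches this, since $\gamma=\kappa/4+O(\kappa^2)$ and $\kappa=s/\{(1-a)(a+s)\}$.
\end{proof}

\subsection*{Proposition \ref{ceiling}}
\begin{proof}
Work first within one stratum and drop $w$. By monotonicity, instrument values with the same $P$ have the same $D(z)$ almost surely, and so the same $m$. If $P$ is constant, then $x=0$, and $m=0$ by \eqref{foc}, so the stratum contributes nothing to \eqref{omega}.

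Otherwise let $p_0<\dots<p_J$ be the values of $P$, with probabilities $\pi_j$, and let $m_j$ be the value of $m$ at $p_j$. The $j$th complier group has share $\delta_j=p_j-p_{j-1}$. With $e_d=Y_d-\alpha_0-\rho_0d$, the mean of $e_1-e_0$ in that group is $h_j=\rho_j-\rho_0$, so $m_j-m_{j-1}=\delta_jh_j$. For $j\ge1$ define
\[
\omega_j=E[x1\{P\ge p_j\}],\qquad A_j=E[x^21\{P\ge p_j\}],\qquad B_j=E[x^21\{P<p_j\}].
\]
All three are positive.

The first step is a discrete form of the variance inequality of Chernoff (1981) and Cacoullos (1982). Since $E[m]=0$, the Cauchy--Schwarz inequality gives
\begin{align}
E[m^2]=\sum_{i<i'}\pi_i\pi_{i'}(m_{i'}-m_i)^2
&\le\sum_{i<i'}\pi_i\pi_{i'}(p_{i'}-p_i)\sum_{i<j\le i'}\delta_jh_j^2\nonumber\\
&=\sum_j\omega_j\delta_jh_j^2.\label{cac}
\end{align}
The last equality uses $\sum_{i<j\le i'}\pi_i\pi_{i'}(p_{i'}-p_i)=Cov(P,1\{P\ge p_j\})=\omega_j$ for each fixed $j$.

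A member of the $j$th complier group has residual $e_1$ if $P\ge p_j$ and $e_0$ otherwise. Dropping the always-takers and never-takers, and using the Cauchy--Schwarz and Jensen inequalities,
\begin{equation}
\label{energy}
E[x^2e^2]\ge\sum_j\delta_jE[A_je_1^2+B_je_0^2\,|\,\text{group }j]\ge\sum_j\frac{\delta_jh_j^2}{1/A_j+1/B_j}.
\end{equation}

I claim that $A_j\ge\bar x_+\omega_j$. If the event $\{P\ge p_j\}$ contains $\{x>0\}$, then $A_j\ge E[x_+^2]$ and $\omega_j\le E[x_+]$, which proves the claim. Otherwise the event is an upper tail of $\{x>0\}$. Under the distribution reweighted by $x_+$, the mean of $x$ is $\bar x_+$ and its conditional mean on that upper tail is $A_j/\omega_j$, so the claim holds again. Since $\omega_j=E[-x1\{P<p_j\}]$, the same argument gives $B_j\ge\bar x_-\omega_j$. Hence $\omega_j(1/A_j+1/B_j)\le4/k$. Combining this with \eqref{cac} and \eqref{energy}, and averaging over strata, we obtain the unconditional inequalities
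\begin{equation}
\label{key}
E[m^2]\le\sigma^2\tau^2\le4\Omega_C/k.
\end{equation}

The bounds on $k$ stated after \eqref{k} also follow quickly. Within a stratum, $E[x_+]=E[x_-]=E|x|/2$ and $1/\bar x_\pm\le\Pr(x_\pm>0)/E[x_\pm]$, so $k\ge2E|x|$. Also $k\le\bar x_++\bar x_-\le\max P-\min P$.

(a) We have $E[(D-P)^2m^2]=E[P(1-P)m^2]\le E[m^2]/4$. The triangle inequality in $L^2$, applied to \eqref{omega}, gives $|\Omega^{1/2}-\Omega_C^{1/2}|\le E[m^2]^{1/2}/2$. Use \eqref{key} and divide by $\Omega_C^{1/2}=\sigma\sigma_e$.

(b) Let $R$ indicate that an individual is neither an always-taker nor a never-taker. Without covariates, both $R$ and $(1-R)(D-\mu)e$ are independent of $Z$. Since $D-P=D-\mu-x$ and $E[xm]=0$,
\begin{align*}
E[xm(D-P)e]&=E[xmR(D-\mu)e]-E[x^2m^2]\\
&\le\max(\mu,1-\mu)\{sE[m^2]\,\Omega_C\}^{1/2}.
\end{align*}
Now use $\Omega\le\Omega_C+2E[xm(D-P)e]+E[m^2]/4$ and \eqref{key}.

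(c) Let $P$ equal $(1-k)/2$, $1/2$ and $(1+k)/2$ with probabilities $\epsilon$, $1-2\epsilon$ and $\epsilon$. Then $\bar x_\pm=k/2$, so \eqref{k} equals $k$ for every $\epsilon\in(0,1/2)$. With $B=(1-2\epsilon)k/2$, let
\[
(Y_0,Y_1)=\begin{cases}(B+\frac12,\ B-\frac12)&\text{if }(1-k)/2<U\le1/2,\\ (B-\frac12,\ B+\frac12)&\text{if }1/2<U\le(1+k)/2,\\ (B,\ B)&\text{otherwise.}\end{cases}
\]
Then $E[Y|P]$ is $B$ at the outer values and $-\epsilon k$ at the middle one. Hence $E[Y]=E[xY]=0$ and $e=Y$. At the outer values $Cov(D,Y|P)=0$ and $E[Y^2|P]=B^2+k/4$. By \eqref{diff}, as $\epsilon\to0$,
\[
r^2-1=\frac{2\epsilon(1-k^2)B^2/4+(1-2\epsilon)\epsilon^2k^2/4}{2\epsilon(k^2/4)(B^2+k/4)}\to\frac{1-k^2}{k^2+k}=\frac1k-1.\qedhere
\]
\end{proof}

\subsection*{Proposition \ref{need}}
\begin{proof}
Give the three values of $P$ the probabilities $\epsilon$, $1-2\epsilon$ and $\epsilon$. In both examples $E[Y|P]$ will be $1$ at the outer values and $-2\epsilon/(1-2\epsilon)$ at the middle one. Then $e=Y$, and the middle value contributes $\epsilon^2/(1-2\epsilon)$ to $\Omega$ and nothing to $\Omega_C$.

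(a) Let $Y=1-(D-P)/x$ at the outer values, and let $Y$ be constant at the middle one. At the outer values, $xe+(D-P)m=x$ and $E[x^2e^2|P]=x^2+P(1-P)=1/4$. So $\Omega=\epsilon k^2/2+\epsilon^2/(1-2\epsilon)$ and $\Omega_C=\epsilon/2$. Thus $r\to k$ as $\epsilon\to0$.

(b) Fix any $0<\delta<\min(k,1-k)/2$. Keep $D=1\{U\le P\}$ at the outer values, and at the middle value let $D=1\{U\le1/2-\delta\text{ or }U>1-\delta\}$. Monotonicity holds outside the group $\{U>1-\delta\}$. Let $Y_0=1$ and $Y_1=1-1\{U>1-\delta\}/\{\delta(1-2\epsilon)\}$. The conditional means are as required, and $Y=1$ at the outer values. So $\Omega_C=\epsilon k^2/2$ and $\Omega\ge\epsilon^2/(1-2\epsilon)$. Thus $r\to\infty$ as $\epsilon\to1/2$.
\end{proof}

\subsection*{Proposition \ref{binary}}
\begin{proof}
Fix a stratum and let $t$ be its LATE minus $\rho_0$. Both $m$ and $tx$ have mean zero and change by $st$ when $Z$ goes from $0$ to $1$, so $m=tx$. Let $E^*$ denote expectation after reweighting by $x^2$. Under $E^*$, the instrument remains independent of the potential outcomes and treatments, and equals one with probability $1-\pi$. Up to a common positive factor, the stratum contributes $E^*[e^2]$ to $\Omega_C$ and $E^*[\{e+t(D-P)\}^2]$ to $\Omega$.

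Let $\bar D$ equal $1$ for always-takers, $1-\pi$ for compliers and $0$ for never-takers. Under $E^*$, the variables $1$, $\bar D-q$ and $D-\bar D$ are orthogonal, with second moments $1$, $V$ and $Ls$. Here $V>0$ because $\bar D$ is not constant. We have $E^*[e]=tE^*[x]=ts(1-2\pi)$ and $E^*[e(D-\bar D)]=Lst$. So for some $\beta$,
\begin{equation}
\label{proj}
e=ts(1-2\pi)+\beta(\bar D-q)+t(D-\bar D)+e^\perp,
\end{equation}
where $e^\perp$ is orthogonal to all three variables. Since $P$ has mean $q$ and variance $Ls^2$ under $E^*$,
\[
E^*[e(D-P)]=\beta V+tLs(1-s),\qquad E^*[(D-P)^2]=V+Ls(1-s).
\]
With $K=E^*[(e^\perp)^2]$, it follows that
\[
E^*[e^2]=V\beta^2+St^2+K,\qquad E^*[\{e+t(D-P)\}^2]=V(\beta+t)^2+Tt^2+K.
\]
As $(\beta,t)\neq0$ varies, $\{V(\beta+t)^2+Tt^2\}/\{V\beta^2+St^2\}$ ranges over the closed interval between the roots of
\[
\det\begin{pmatrix}V-\lambda V&V\\V&V+T-\lambda S\end{pmatrix}=V\{S\lambda^2-(S+T+V)\lambda+T\}.
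\]
The expression in braces equals $T>0$ at $\lambda=0$ and $-V<0$ at $\lambda=1$, so $0<\lambda_-<1<\lambda_+$. Adding $K\ge0$ to the numerator and denominator keeps the ratio in $[\lambda_-,\lambda_+]$. Summing over strata gives the bounds.

For the last claim, take any $(\beta,t)\ne0$ and any nonzero function $\chi$ with $E[\chi(W)]=0$. Set
\[
Y_d=\chi(W)\{ts(1-2\pi)+\beta(\bar D-q)+t(d-\bar D)\}.
\]
Then $E[Y|Z,W]=\chi(W)tx$. This gives $E[Y|W]=0$ and, because $E[x^2|W]$ is constant, $E[xY]=0$. Hence $e=Y$. In each stratum \eqref{proj} holds with $e^\perp=0$ and with $(\beta,t)$ multiplied by $\chi(W)$. So $r^2$ equals the ratio of quadratic forms above, which takes every value in $[\lambda_-,\lambda_+]$.
\end{proof}

\section{The Two Variances in a Saturated Specification}
\label{appvar}

Let $\mathbf X$ and $\mathbf Z$ be the vectors of regressors and instruments, and let $G=E[\mathbf X\mathbf Z']$, $Q=E[\mathbf Z\mathbf Z']$, $\mathbf g=E[\mathbf Ze]$ and $H=GQ^{-1}G'$. Proposition 1 of Lee (2018) states that the asymptotic variance matrix of 2SLS is $H^{-1}E[\psi\psi']H^{-1}$, where
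\[
\psi=GQ^{-1}(\mathbf Ze-\mathbf g)+(\mathbf X\mathbf Z'-G)Q^{-1}\mathbf g+GQ^{-1}(Q-\mathbf Z\mathbf Z')Q^{-1}\mathbf g.
\]
Under saturation, $\bar{\mathbf X}=GQ^{-1}\mathbf Z$ consists of the stratum dummies and $P$, and $\mathbf Z'Q^{-1}\mathbf g=m$. The first-order condition $GQ^{-1}\mathbf g=E[\bar{\mathbf X}e]=0$ is \eqref{foc}, and it reduces $\psi$ to $\bar{\mathbf X}e+(\mathbf X-\bar{\mathbf X})m$. Since $H=E[\bar{\mathbf X}\bar{\mathbf X}']$, partitioned inversion shows that the element of $H^{-1}\psi$ corresponding to $D$ is $\{xe+(D-P)m\}/\sigma^2$. The conventional estimator converges to $H^{-1}E[\bar{\mathbf X}\bar{\mathbf X}'e^2]H^{-1}$, whose corresponding diagonal element is $E[x^2e^2]/\sigma^4$. This gives \eqref{omega}.

\small
\section*{References}
\begin{enumerate}[leftmargin=0in]
\item[] Angrist, J. D. and Imbens, G. W. (1995). Two-stage least squares estimation of average causal effects in models with variable treatment intensity. Journal of the American Statistical Association, 90(430), 431--442.
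\item[] Angrist, J. D. and Koles\'ar, M. (2024). One instrument to rule them all: The bias and coverage of just-ID IV. Journal of Econometrics, 240(2), 105398.
\item[] Balke, A. and Pearl, J. (1997). Bounds on treatment effects from studies with imperfect compliance. Journal of the American Statistical Association, 92(439), 1171--1176.
\item[] Cacoullos, T. (1982). On upper and lower bounds for the variance of a function of a random variable. Annals of Probability, 10(3), 799--809.
\item[] Chernoff, H. (1981). A note on an inequality involving the normal distribution. Annals of Probability, 9(3), 533--535.
\item[] Ding, R. and Yap, L. (2026). IV inference robust to weak identification and treatment effect heterogeneity. arXiv:2612.42488.
\item[] Evdokimov, K. S. and Koles\'ar, M. (2018). Inference in instrumental variables analysis with heterogeneous treatment effects. Working paper, Princeton University.
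\item[] Hall, A. R. and Inoue, A. (2003). The large sample behaviour of the generalized method of moments estimator in misspecified models. Journal of Econometrics, 114(2), 361--394.
\item[] Heckman, J. J. and Vytlacil, E. (2005). Structural equations, treatment effects, and econometric policy evaluation. Econometrica, 73(3), 669--738.
\item[] Hoeffding, W. (1955). The extrema of the expected value of a function of independent random variables. Annals of Mathematical Statistics, 26(2), 268--275.
\item[] Imbens, G. W. and Angrist, J. D. (1994). Identification and estimation of local average treatment effects. Econometrica, 62(2), 467--475.
\item[] Kang, B. (2026). Efficient GMM and weighting matrix under misspecification. arXiv:2605.04961.
\item[] Kitagawa, T. (2015). A test for instrument validity. Econometrica, 83(5), 2043--2063.
\item[] Lee, S. (2018). A consistent variance estimator for 2SLS when instruments identify different LATEs. Journal of Business \& Economic Statistics, 36(3), 400--410. arXiv:1806.01457.
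\item[] Vestre, A. (2026). Inference on the TSLS estimand with weak instruments and treatment effect heterogeneity. arXiv:2606.07871.
\end{enumerate}

\end{document}
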